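# Perturbed Hierarchies: Approximation Algorithms for All Admissible Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu (2017) call an objective for hierarchical clustering *admissible* if, on similarities generated from an ultrametric, its minimizers are exactly the ground-truth trees. They showed that when an adversary multiplies each similarity by a factor between $1$ and $\delta$, every admissible objective can be approximated within a factor $\delta$. We ask whether this loss is necessary, and show that it is not.

For every fixed $\delta$, we give a deterministic polynomial-time approximation scheme for *every* admissible objective, with no assumption on its growth or smoothness. For unrestricted $\delta$, we compute in polynomial time a single tree that is an $O(\sqrt{\log\delta})$-approximation for Dasgupta's objective and an $O(\log^{3/2}\delta)$-approximation for all admissible objectives at once. Improving the $O(\sqrt{\log\delta})$ bound would improve the $O(\sqrt{\log n})$ ratio for arbitrary graphs.

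## 1 Introduction

Hierarchical clustering arranges a dataset into nested clusters, given the similarity of each pair of points. Dasgupta (2016) proposed a cost function for the resulting tree. Cohen-Addad et al. (2017) placed it in a large family of *admissible* cost functions, namely those that select the correct tree whenever the similarities come from an ultrametric.

**The Price of a Perturbation.** To model noise, Cohen-Addad et al. let an adversary scale each similarity of such a *ground-truth input* by a factor in $[1,\delta]$. They give a $\delta$-approximation for these inputs that holds for every admissible function.

Is $\delta$ the right ratio? Their analysis treats the perturbation as an error, but the adversary can use it to plant new structure. It can hide an arbitrary graph inside every cluster of the hierarchy, and these graphs interact across scales. Admissible functions also behave very differently away from ground-truth inputs. For example, on $n$ points, adding a huge multiple of the density of the root cut to Dasgupta's cost preserves admissibility. Thus the family contains the sparsest-cut problem.

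### 1.1 Summary of Our Contributions

- **Arbitrary perturbations.** Sparsest cut has an $O(\sqrt{\log\delta})$-approximation on $\delta$-perturbed inputs (Theorem 3.1). On such inputs, the recursive $\phi$-sparsest-cut algorithm is an $O(\phi\log\delta)$-approximation for all admissible functions, with an absolute constant (Theorem 3.3). Together these improve the ratio $\delta$ exponentially (Corollary 3.4).
- **Bounded perturbations.** For fixed $\delta$ and $\varepsilon$, every admissible function has a polynomial-time $(1+\varepsilon)$-approximation (Theorem 4.1). The exponent is very large, but it does not depend on the function.
- **Limits.** Exact optimization is NP-hard for every $\delta>1$, and the case $\delta=n^3+1$ already captures general graphs (Proposition 5.1).

### 1.2 Related Work

For Dasgupta's cost, Charikar and Chatziafratis (2017) and Cohen-Addad et al. (2017) proved that recursive $\phi$-sparsest cut is an $O(\phi)$-approximation. With the algorithm of Arora, Rao and Vazirani (2009), this gives $O(\sqrt{\log n})$. No constant ratio is possible under the Small Set Expansion hypothesis (Roy and Pokutta, 2016; Charikar and Chatziafratis, 2017). For other admissible functions, Cohen-Addad et al. indicate a ratio that depends on the growth of the function. Ando and Tsukuba (2026) obtain $O(\phi)$ for a class of polynomials of degree at most three.

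On perturbed ground-truth inputs, the best published ratios we know of are $\delta$ for a general admissible function and $\min\{\delta,O(\sqrt{\log n})\}$ for Dasgupta's. For Dasgupta's cost, Wang and Wang (2018) obtain $\delta^2+1$ on two-sided perturbations of a wider class of graphs.

**On the techniques.** Approximation schemes for dense graphs go back to Arora, Karger and Karpinski (1999). Our averaging step is a multiplicative variant of the weak regularity lemma of Frieze and Kannan (1999). Vainstein et al. (2021) used constant-size sketches of cluster trees for maximization objectives on dense instances. We also use shifting (Baker, 1994) and dynamic programming with geometrically rounded entries (Lampis, 2014). Reducing a rounding problem to a few points is in the spirit of the work of Chekuri, Khanna and Shepherd (2009) on bounded treewidth.

## 2 Preliminaries

### 2.1 Notation

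The input is a set $V$ of $n$ vertices with symmetric weights $w\ge0$. The *density* of a cut $(A,B)$ is $w(A,B)/(|A||B|)$. We write $\sigma(Z)$ for the least density of a cut of $Z\subseteq V$.

A cluster tree is a rooted binary tree with leaf set $V$, and we identify each node with its set of leaves. The *heavy path* starts at the root and always moves to a larger child. For a symmetric function $f$, let
$$\mathrm{cost}_f(T)=\sum_{(A,B)}w(A,B)\,f(a,b).$$
The sum is over the splits of $T$, with $a=|A|\ge b=|B|$. A pair separated by $(A,B)$ *pays* $f(a,b)$.

Let $T|_Z$ be the tree that $T$ induces on $Z$. If $f$ is nondecreasing in each argument, no pair pays more in $T|_Z$ than in $T$. We call this the *restriction property*.

### 2.2 Perturbed Ground-Truth Inputs

A weight function $u$ is a *ground-truth input* if $u(x,z)\ge\min\{u(x,y),u(y,z)\}$ for all distinct $x,y,z$. Equivalently, it has a *generating tree*: a cluster tree whose internal nodes have values, nondecreasing away from the root, such that $u(x,y)$ is the value at the lowest common ancestor of $x$ and $y$. The relation $u\ge\lambda$ partitions $V$ into *$\lambda$-classes*, and each class is a node of this tree.

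The input is *$\delta$-perturbed* if $u\le w\le\delta u$ for some ground-truth input $u$. Induced subgraphs inherit this property.

A suitable $u$ is easy to compute. Let $w^*(x,y)$ be the largest bottleneck weight of an $x$–$y$ path, as in single linkage. Then $w^*$ is a ground-truth input and $w\le w^*\le\delta w$, so we take $u=w^*/\delta$. We assume that all weights are positive, since connected components can be treated separately and joined at no cost.

### 2.3 Admissible Cost Functions

Cohen-Addad et al. (2017, Section 3) proved that $\mathrm{cost}_g$ is admissible if and only if $g$ is symmetric and strictly increasing, and all trees on a unit-weight clique of size $m$ have the same cost $\kappa(m)$. We assume $g\ge0$, so that approximation ratios are meaningful. Only values with $a+b\le n$ are used, and these are given with the input. The clique condition says that
$$ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b).\tag{1}$$

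Put $\psi(1)=0$, $\psi(m)=g(m-1,1)$ and $\Psi(m)=\sum_{i\le m}\psi(i)$. Then $\kappa(m)=\sum_{i\le m}(i-1)\psi(i)$. Also, $\Psi$ is convex and $\Psi(m)/m$ is nondecreasing. For $a\ge b$, let
$$\hat g(a,b)=\frac{\Psi(a+b)-\Psi(a)}{b},$$
which is the average of $\psi$ on $(a,a+b]$. By (1),
$$ab\,g(a,b)=ab\,\hat g(a,b)+\sum_{i=1}^b(i-1)\big(\psi(a+i)-\psi(i)\big).$$
Hence
$$\hat g(a,b)\le g(a,b)\le(1+b/a)\,\hat g(a,b).\tag{2}$$

## 3 Arbitrary Perturbations: Sparsest-Cut Algorithms

In this section $\delta\ge2$, and all hidden constants are absolute.

### 3.1 Finding a Sparse Cut

**Theorem 3.1.** *On a $\delta$-perturbed input, a cut of density $O(\sqrt{\log\delta})\,\sigma(V)$ can be found in randomized polynomial time.*

We use the following known result. A metric $d$ has *negative type* if $\sqrt d$ is Euclidean.

**Theorem 3.2** (Arora, Rao and Vazirani, 2009; see Feige, Hajiaghayi and Lee, 2008, for the weighted form). *There is a constant $c>0$ with the following property. Given a negative-type metric on at most $k$ points, $k\ge2$, and a distribution $\nu$ on them, one can find in randomized polynomial time a $1$-Lipschitz real function $f$ such that $\mathbb E|f(x)-f(y)|\ge c\,\mathbb E\,d(x,y)/\sqrt{\log k}$ for independent $x,y\sim\nu$.*

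*Proof of Theorem 3.1.* Solve the usual semidefinite relaxation: minimize $z=\sum_{\{x,y\}}w(x,y)d(x,y)$ over negative-type semimetrics whose average on $V\times V$ is $1$. Cut metrics show that $z\le\sigma(V)n^2/2$.

The *spread* of a function $f$ is the average of $|f(x)-f(y)|$ on $V\times V$. By taking the best threshold cut, it suffices to find $f$ with spread $\Omega(1/\sqrt{\log\delta})$ and
$$\sum_{\{x,y\}} w(x,y)|f(x)-f(y)|\le6z.\tag{3}$$
If $\delta\ge n$, Theorem 3.2 provides such an $f$ directly.

Otherwise, choose a node $A$ of the generating tree with $n/3\le|A|\le2n/3$, and let $B=V\setminus A$. Let $X$ consist of $k=\lceil\delta\rceil$ independent uniform samples from $A$, and put $r(v)=d(v,X)$.

Fix $y\in B$, and let $F(s)$ be the fraction of $x\in A$ with $d(x,y)\le s$. Since $F(1-F)^{k-1}\le1/k$,
$$\mathbb E\sum_{x\in A}\big(r(y)-d(x,y)\big)_+=|A|\int_0^\infty F(1-F)^k\,ds\le\frac1k\sum_{x\in A}d(x,y).$$
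The value $u(x,y)$ is the same for all $x\in A$, and $u\le w\le ku$. Therefore
$$\mathbb E\sum_{x\in A}w(x,y)r(y)\le2\sum_{x\in A}w(x,y)d(x,y).$$
So with probability at least $1/2$ we have $\sum_{A\times B}w(x,y)r(y)\le4z$, and we resample until this holds. The triangle inequality then gives $\sum_{A\times B}w(x,y)r(x)\le5z$.

As $r$ is $1$-Lipschitz, both $r\mathbf 1_A$ and $r\mathbf 1_B$ satisfy (3). One of them has spread at least $\bar r/3$, where $\bar r$ is the average of $r$ on $V$.

We need one more candidate. Let $\nu$ be the distribution of the point of $X$ nearest to a uniform vertex. The average distance under $\nu$ is at least $1-2\bar r$. Apply Theorem 3.2 on $X$ and extend the result to a $1$-Lipschitz function on $V$. This function satisfies (3) and has spread at least $c(1-2\bar r)/\sqrt{\log k}-2\bar r$.

Whatever the value of $\bar r$, one of the three candidates has spread $\Omega(1/\sqrt{\log k})$. ∎

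### 3.2 One Tree for All Admissible Functions

The *recursive $\phi$-sparsest-cut algorithm* splits every cluster $N$ by a cut of density at most $\phi\,\sigma(N)$.

**Theorem 3.3.** *On a $\delta$-perturbed input, this algorithm is an $O(\phi\log\delta)$-approximation for every admissible cost function.*

For Dasgupta's function $g(a,b)=a+b$, its ratio is at most $27\phi/4$ (Cohen-Addad et al., 2017, Section 4). Theorem 3.1 therefore gives the following.

**Corollary 3.4.** *On a $\delta$-perturbed input, one can compute in randomized polynomial time a tree that is an $O(\sqrt{\log\delta})$-approximation for Dasgupta's function and an $O(\log^{3/2}\delta)$-approximation for every admissible function.*

For an integer $t\ge1$ and $a\ge b$, let $p_t(a,b)=\min\{1,(a+b-t)_+/b\}$. This function is nondecreasing in each argument, and it equals $1$ when $a\ge t$. Moreover, $\hat g=\sum_t(\psi(t+1)-\psi(t))\,p_t$. By (2), it is enough to analyze each $p_t$.

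The next lemma says that a well-connected set stays expensive to break up even when its heavy edges are truncated. Let $M=36\delta^3$.

**Lemma 3.5.** *Let $|N|=m>t$ and $\sigma(N)\ge\theta$. Call an $M\theta$-class of $u|_N$ a* blob *if it has more than $t$ vertices. Let $\tilde w$ equal $M\theta$ on pairs inside a blob, and $w$ elsewhere. Under $\tilde w$, every tree on $N$ has $p_t$-cost at least $\theta m(m-t)/180$.*

We derive the theorem first.

*Proof of Theorem 3.3.* Let $T$ be the output and $T^*$ any tree. For each power of two $\theta$, let $\mathcal N_\theta$ consist of the maximal nodes $N$ of $T$ with $|N|>t$ and $\sigma(N)\ge\theta$.

By induction, the splits of a tree with $m$ leaves satisfy $\sum ab\,p_t(a,b)\le m(m-t)_+$. Also $\sigma(N)\le\sum_{\theta\le\sigma(N)}\theta$. Hence
$$\mathrm{cost}_{p_t}(T)\le\phi\sum_\theta\sum_{N\in\mathcal N_\theta}\theta\,|N|(|N|-t).$$
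Apply Lemma 3.5 to each $T^*|_N$. Let $\tilde w_\theta$ denote the resulting weights, set to zero on pairs that lie in no member of $\mathcal N_\theta$. By the restriction property, it remains to show that $\sum_\theta\tilde w_\theta(e)=O(\log\delta)\,w(e)$ for every pair $e$.

Let $\theta_0$ be the largest $\theta$ for which $e$ lies in some $N_0\in\mathcal N_\theta$. The root cut of a generating tree of $u|_{N_0}$ has density at most $\delta\min_{N_0}u$, so $u\ge\theta_0/\delta$ throughout $N_0$. Thus $N_0$ lies inside a blob whenever $\theta\le\theta_0/(\delta M)$. These values of $\theta$ contribute $\sum M\theta\le2\theta_0/\delta\le2w(e)$. Each of the $O(\log\delta)$ remaining values contributes at most $w(e)$. ∎

*Proof of Lemma 3.5.* **Case 1: $m\ge18\delta t$.** Follow the heavy path of a generating tree of $u|_N$ to the first node $A$ of size at most $2m/3$.

- If the parent of $A$ has value at most $\theta$, then $w\le\delta\theta$ on the cut $(A,N\setminus A)$. This cut has weight at least $2\theta m^2/9$.
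- Otherwise the parent contains at least $m^2/9$ pairs, all of weight above $\theta$.

Either way, $\min\{w,\delta\theta\}$ has total weight at least $\theta m^2/9$, and it is bounded above by $\tilde w$. In any tree, a pair paying less than $1$ is separated at a node of size below $2t$. There are at most $mt$ such pairs. The cost is therefore at least $\theta m^2/9-\delta\theta mt\ge\theta m^2/18$.

**Case 2: $m<18\delta t$.** We first show that every cut has $\tilde w$-density at least $\theta/20$. Suppose that $(S,\bar S)$ does not, with $|S|\le m/2$. Let $x_D$ be the number of vertices of blob $D$ on its minority side. Then $M\theta\sum_Dx_D\,t/2\le\theta|S|m/20$, so
$$\sum_Dx_D\le\frac{|S|}{20\delta^2}\le\min\Big\{\frac{|S|}2,\frac t{2\delta}\Big\}.$$
Move each blob to its majority side. The new cut $(S',\bar S')$ satisfies $|S'||\bar S'|\ge|S||\bar S|/4$.

Let $D$ and $D'$ lie on opposite sides of the new cut, each being a blob or a single vertex outside the blobs. Let $D_0$ and $D_0'$ be their majorities. On $D\times D'$ the function $u$ is a constant $u_0$, and at most $|D||D'|/\delta$ pairs lie outside $D_0\times D_0'$. Hence
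$$w(D,D')\le w(D_0,D_0')+u_0|D||D'|\le5\,w(D_0,D_0').$$
Summing gives $w(S',\bar S')\le5\tilde w(S,\bar S)<\theta|S'||\bar S'|$, a contradiction.

Now take any tree on $N$. Let $(A,B)$ be the first split on its heavy path with $a\le\max\{t,2m/3\}$. Then $a\ge m/3$. Put $S=N\setminus(A\cup B)$ and $p=p_t(a,b)$. All earlier splits have $p_t=1$, so the cost is at least
$$(1-p)\,\tilde w(S,A\cup B)+p\,\tilde w(S\cup B,A)\ge\frac\theta{20}\cdot\frac m3\,(|S|+pb).$$
Finally, $|S|+pb=m-\max\{a,t\}\ge(m-t)/3$. ∎

## 4 Bounded Perturbations: An Approximation Scheme

**Theorem 4.1.** *Fix $\delta\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given a $\delta$-perturbed input and any admissible $g$, returns a tree of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

We take $\varepsilon\le1/10$ and prove a ratio of $1+O(\varepsilon)$. A quantity is *bounded* if it is at most a function of $\delta$ and $\varepsilon$. Constants in running-time estimates may depend on both. Instances of bounded size are solved by enumeration.

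The proof has three parts. We divide the cluster sizes into windows that can be optimized separately. We then show that each window has a near-optimal solution described by a bounded number of vertex labels. Finally, we optimize over these labels.

### 4.1 Windows

Let $\tau_0$ be the largest size with $\psi(\tau_0)=0$. While possible, let $\tau_{j+1}$ be the least $m\in(\tau_j,n]$ satisfying both $\psi(m)\ge2\psi(\tau_j)$ and $\Psi(m)\ge2\Psi(\tau_j)$. The ranges $[\tau_j,\tau_{j+1})$ are *epochs*, and the last one extends to $n$. On each epoch above $\tau_0$, either $\psi$ or $\Psi$ varies by a factor less than $2$.

Let $s=\lceil1/\varepsilon\rceil$ and choose a shift $j_0$ modulo $s$. The *boundaries* are:

- the sizes $\tau_j$ with $j\equiv j_0\pmod s$;
- the *jumps*, which are the sizes $t$ with $\psi(t+1)>n^3\psi(t)$ and include $\tau_0$;
- the size $n$.

A *window* is a range $(t_*,t^*]$ between consecutive boundaries. It meets at most $s+1$ epochs. Since $\psi\le\Psi\le n\psi$, we have $\psi(t^*)/\psi(t_*+1)\le n^{O(s)}$.

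Let $H_t(a)$ be twice the average of $\psi$ on $(\min\{a,t-1\},t]$. This is nondecreasing in both $t$ and $a$. Let $t_-\le t_*$ be the largest size with $\Psi(t_-)\le\Psi(t_*+1)/2$. The cost function of the window is, for $a\ge b$,
$$h(a,b)=\begin{cases}0&\text{if }a+b\le t_-,\\ g(a,b)&\text{if }t_-<a+b\le t^*,\\ H_{t^*}(a)&\text{if }a+b>t^*.\end{cases}$$
By (2), $g(a,b)\le H_{a+b}(a)$. Hence $h$ is nondecreasing in each argument and $h(a,b)\le2\psi(\min\{a+b,t^*\})$. When $a>t_-$ we also have $h(a,1)\ge\psi(\min\{a,t^*\})$. It follows that
$$h(a',b')\le2h(a,b)\quad\text{whenever }a'+b'\le a.\tag{4}$$

**Lemma 4.2.** *For some shift, the sum over all windows of $\min_T\mathrm{cost}_h(T)$ is at most $(1+17/s+2/n)\,\mathrm{OPT}$.*

*Proof.* We first show that $H_{\tau_{j+4}}(a)\ge2H_{\tau_j}(a)$. We may assume that $a<\tau_j$ and that $v=H_{\tau_j}(a)/2$ is positive. Let $S$ be the sum of $\psi$ over $(a,\tau_{j+4}]$. On $(a,\tau_{j+2}]$, the function $\psi$ has average at least $v$ and sum at most $S/4$. On the rest of the range it is at least $4v$. So $\tau_{j+4}-a\le S/(4v)+S/(4v)$, which is the desired inequality.

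Now choose the shift uniformly. Fix a split of an optimal tree, with $m=a+b$, and sum $h(a,b)$ over the windows.

- The window containing $m$, if there is one, contributes $g(a,b)$.
- A higher window contributes only if $t_-<m\le t_*$. At a jump $t_-=t_*$, and if $t_*=\tau_j$ then $t_-\ge\tau_{j-1}$. So only one $\tau_j$ qualifies, and the expected contribution is at most $g(a,b)/s$.
- We have $\sum_{\tau_j<m}H_{\tau_j}(a)\le8H_m(a)\le16g(a,b)$. So lower windows ending at a selected $\tau_j$ contribute at most $16g(a,b)/s$ in expectation.
- A lower window ending at a jump contributes at most $2\psi(m)/n^3\le2g(a,b)/n^2$. There are at most $n$ of these. ∎

### 4.2 Layered Trees

Fix a window. Costs now refer to $h$, and $\mathrm{opt}(Z)$ is the least cost of a tree on $Z$. By restriction, $\mathrm{opt}$ is monotone and is superadditive on disjoint sets. A *skeleton* on $Z$ is a partial cluster tree: its leaves, called *parts*, partition $Z$.

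Using the epochs, partition $(t_*,n]$ into a bounded number of intervals $(t',t]$ of the following kinds:

- the *top* interval $(t^*,n]$, which may be empty;
- *flat* intervals, with $\psi(t)\le(1+\varepsilon)\psi(t'+1)$;
- at most $s+1$ *steep* intervals, with $\Psi(t)<2\Psi(t'+1)$.

A flat interval is *long* if $\varepsilon t\ge2t'$. List the long intervals from largest to smallest sizes as $(t_i',t_i]$, for $1\le i\le k$. Put $n_i=\varepsilon t_i$ and $c_i=(1+\varepsilon)\psi(t_i)$. Also set
$$t_0'=t^*,\qquad n_0=n,\qquad c_0=2\psi(t^*),\qquad n_{k+1}=t_*,\qquad c_{k+1}=0.$$
For $0\le i\le k$,
$$h(a,b)\le c_i\ \text{ if }a+b\le n_i,\qquad h(a,b)\ge(1-2\varepsilon)c_i\ \text{ if }a+b>2t_i'.\tag{5}$$
For $i=0$ this follows from the definition of $h$. For $i\ge1$, the first bound follows from $g(a,b)\le g(t_i-b,b)$ and (2). The second follows from $h(a,b)\ge\psi(t_i'+1)$.

Let $\Lambda=4\delta(k+1)/\varepsilon$. Let $\mathcal Q_i$ be the partition of $V$ into the maximal nodes of the generating tree of size at most $\Lambda t_i'$. Let $\mathcal Q_{k+1}$ be the partition into singletons. Each of these partitions refines the previous one.

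A *$q$-layered tree* is a skeleton on $V$ built in rounds $i=0,\dots,k$. Round $i$ has two steps.

1. Cut each current part into its intersections with the members of $\mathcal Q_i$, in any binary order. Each separated pair is *charged* $c_i$.
2. Split each resulting set by a skeleton with at most $q$ parts. Its parts must have size at most $n_{i+1}$, and its internal nodes must be larger than $n_{i+1}$. Each separated pair is charged what it pays under $h$.

The *charge* of the tree is the $w$-weighted sum of these amounts. By (5), it is at least the cost.

**Lemma 4.3.** *For some bounded $q$, there is a $q$-layered tree of charge at most $(1+O(\varepsilon))\,\mathrm{opt}(V)$.*

**Lemma 4.4.** *For bounded $q$, a $q$-layered tree whose charge is within a factor $1+O(\varepsilon)$ of the minimum can be found in polynomial time.*

These lemmas are proved in the next two subsections. They lead to the following algorithm.

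> **Algorithm 1: Approximation Scheme for Perturbed Inputs**
>
> 1. For each shift and each window, compute a layered tree by Lemma 4.4.
> 2. For each shift, build a cluster tree from the top down. To split a cluster $U$, take the layered tree of the window containing $|U|$, restrict it to $U$, and use its root split. Split clusters of size at most $\tau_0$ arbitrarily.
> 3. Return the cheapest of these $s$ trees.

*Proof of Theorem 4.1.* The parts of a layered tree have size at most $t_*$, so the split in Step 2 exists. On the window we have $h=g$. By restriction, each pair therefore pays no more than it pays in the layered tree used to separate it. Clusters of size at most $\tau_0$ cost nothing. So the total cost is at most the sum of the charges, and Lemmas 4.2–4.4 give the result. ∎

### 4.3 Layered Trees Are Nearly Optimal

The *excess* of a skeleton on $Z$ is its cost, plus the sum of $\mathrm{opt}$ over its parts, minus $\mathrm{opt}(Z)$. Excesses add when skeletons are stacked. Pruning a skeleton cannot increase its excess.

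**Claim 4.5.** *Let $m=|Z|$ lie in a flat or top interval $(t',t]$. Then $Z$ has a skeleton with at most three parts, each of size at most $\max\{t',(1-\varepsilon)m\}$, whose excess is at most $2\varepsilon$ times the cost of its root split.*

**Claim 4.6.** *Let $0<\xi\le1/10$, and let $|Z|$ lie in a steep interval $(t',t]$. Then $Z$ has a skeleton with $\xi^{-O(1)}$ parts, each of size at most $t'$, whose excess is $O(\xi)\,\mathrm{opt}(Z)$.*

*Proof of Lemma 4.3.* Perform Step 2 of each round by applying the two claims repeatedly, with $\xi=\varepsilon/s$, and pruning at size $n_{i+1}$.

Steps 2 traverse a long interval only within the size ranges $[\varepsilon t_i,t_i]$ and $[t_i',\Lambda t_i']$. They traverse the top interval only within $[t^*,\Lambda t^*]$. Every other flat interval has bounded ratio. So the skeletons have bounded depth, and $q$ is bounded.

For each steep interval, Claim 4.6 is applied to disjoint sets. Its applications therefore have total excess $O(\varepsilon)\,\mathrm{opt}(V)$.

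Now consider Step 1 of round $i$, measuring excess with charges in place of costs. Take an optimal tree on each current part. Call a pair separated in this step *bad* if that tree separates it at a node of size at most $2t_i'$. By restriction and (5), the excess of the step is at most $2\varepsilon$ times its charge, plus $c_i\,w(\mathrm{bad})$.

To bound the last term, define
$$\bar u(x,y)=\int_0^\infty\mathbf 1[x,y\text{ share a }\lambda\text{-class of size greater than }\Lambda t_i']\,d\lambda.$$
Then $\bar u\le u$, with equality on pairs separated by $\mathcal Q_i$. Let $\bar U$ be the total weight of $\bar u$. A graph of maximum degree below $2t_i'$ contains at most a $2/\Lambda$ fraction of the pairs of each class in the integral. So its $\bar u$-weight is at most $2\bar U/\Lambda$.

Applied to the bad pairs, this gives $w(\mathrm{bad})\le2\delta\bar U/\Lambda$. It also applies to the pairs that an optimal tree on $V$ separates at size at most $2t_i'$. With (5), that gives
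$$\mathrm{opt}(V)\ge(1-2\varepsilon)(1-2/\Lambda)\,c_i\bar U.$$
Hence $c_i\,w(\mathrm{bad})=O(\varepsilon/(k+1))\,\mathrm{opt}(V)$.

Adding all the excesses, the total charge $C$ satisfies $C\le\mathrm{opt}(V)+2\varepsilon C+O(\varepsilon)\,\mathrm{opt}(V)$. ∎

In the next two proofs, $T$ is an optimal tree on $Z$ with heavy path $Z=Z_0\supset Z_1\supset\cdots$. We write $m=|Z|$, $m_j=|Z_j|$ and $B_j=Z_{j-1}\setminus Z_j$.

*Proof of Claim 4.5.* Let $j$ be the last index with $m_j>t'$ and $m_j\ge(1-\varepsilon)m$. If $j>0$, separate $Z\setminus Z_j$ from $Z_j$. Then split $Z_j$ as $T$ does, and complete the parts by restrictions of $T$.

Only pairs between $Z_j$ and $Z\setminus Z_j$ can pay more than before. In the top interval they already paid the maximum value of $h$. In a flat interval they paid at least $\psi(m)/(1+\varepsilon)$, and by (2) they now pay at most $\psi(m)/(1-\varepsilon)$. ∎

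On a steep interval, $\psi$ may pass through unboundedly many scales, so this simple merging is not enough.

*Proof of Claim 4.6.* We construct a skeleton with $\xi^{-O(1)}$ parts and a set $Z'\subseteq Z$ such that:

- every part $Y$ has $\Psi(|Y|)\le(1-\xi/2)\Psi(m)$;
- any part larger than $m/2$ lies in $Z'$;
- the excess is at most $3\xi\big(\mathrm{opt}(Z)-\mathrm{opt}(Z')\big)+O(\xi^2)\,\mathrm{opt}(Z)$.

Only a part larger than $m/2$ can remain in the steep interval, and we repeat the construction on it. This ends after $O(1/\xi)$ repetitions. The first term of the excess telescopes, which proves the claim.

Scale $g$ so that $\Psi(m)=1$, and put $\zeta=\xi^3$. Let $J$ be the last index with $\Psi(m_J)\ge1-2\xi$. Then $m_J\ge(1-2\xi)m$ and $m_J>t_-$. In particular, $h=g$ at the nodes $Z_0,\dots,Z_J$.

**Merging along a convex hull.** Consider the points $(m-m_j,W_j)$ for $0\le j\le J$, where $W_j=\sum_{i=1}^jw(Z_i,B_i)$. A polygonal path through some of these points is the graph of a function $F$. Define its *price* as
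$$\sum_x\big(F(x+1)-F(x)\big)\,\psi(m-x).$$
A segment from point $j$ to point $j'$ has price $(W_{j'}-W_j)\,\hat g(m_{j'},m_j-m_{j'})$. This equals its slope times $\Psi(m_j)-\Psi(m_{j'})$.

Since $\psi(m-x)$ is nonincreasing in $x$, summation by parts shows that lowering $F$ between fixed endpoints cannot raise the price. Take the lower convex hull of the points. By (2), its price up to any of its vertices $j$ is at most the cost in $T$ of the nodes $Z_0,\dots,Z_{j-1}$.

Let $I$ be the first hull vertex with $\Psi(m_I)\le\Psi(m_J)+\zeta$, and put $Z'=Z_I$. The price up to $I$ is at most $\mathrm{opt}(Z)-\mathrm{opt}(Z')$. If $I=0$ there is nothing to merge. Otherwise, let $\pi$ be the slope of the hull segment ending at $I$. From the start of that segment to $J$, all slopes are at least $\pi$ and $\Psi$ drops by more than $\zeta$. Hence $\pi\zeta\le\mathrm{opt}(Z)$.

Group the hull vertices up to $I$ by the value of $\lfloor\Psi(m_j)/\zeta^2\rfloor$, and retain only the first and last of each group. This leaves $O(\zeta^{-2})$ vertices. Shortcutting a group raises the price by at most $\zeta^2$ times the difference between its extreme slopes. The slopes increase within $[0,\pi]$, so the total increase is at most $\zeta^2\pi\le\zeta\,\mathrm{opt}(Z)$.

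For consecutive retained vertices $j<j'$, split $Z_j$ directly into $Z_{j'}$ and the part $U=Z_j\setminus Z_{j'}$. Complete $U$ by $T|_U$. By monotonicity and (2), every pair counted in $W_{j'}-W_j$ now pays at most
$$g(m_{j'},|U|)\le(1+3\xi)\,\hat g(m_{j'},|U|).$$
Other pairs are unaffected. The excess so far is at most $3\xi(\mathrm{opt}(Z)-\mathrm{opt}(Z'))+2\zeta\,\mathrm{opt}(Z)$. If $\Psi(m_J)\le1-\xi$, we make $Z'$ a part and stop.

**Moving a large split upward.** Otherwise, let $p_0=m_{J+1}$ and $r_0=|B_{J+1}|$. Then $\Psi(m_J)-\Psi(p_0)\ge\xi$. We move the split of $Z_J$ to the root of $Z'$ by rotations.

Suppose that a set $Q$ is split off immediately before a split $(P,R)$, and let the sizes be $q,p,r$. Name the sides so that the densities $d_P$ of $(Q,P)$ and $d_R$ of $(Q,R)$ satisfy $d_P\ge d_R$. The rotation first splits $(P\cup Q,R)$ and then $(P,Q)$. Since $h\le g$ at the new lower node, the cost of the pairs between $Q$ and $P\cup R$ falls by at least
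$$d_P\,pq\big(g(p+r,q)-g(p,q)\big)+d_R\,qr\big(g(p+r,q)-g(p+q,r)\big).$$
Replacing $d_P$ by $d_R$ can only decrease this expression. By (1), the result equals
$$d_R\,pr\big(g(p+q,r)-g(p,r)\big)\ge0.$$
The only other pairs affected lie between $P$ and $R$. So the rotation multiplies the total cost by at most $g(p+q,r)/g(p,r)$.

Rotate with $Q=B_J,B_{J-1},\dots,B_{I+1}$ in turn. The factors telescope to $g(p_1,r_1)/g(p_0,r_0)$, where $p_1\ge p_0$ and $r_1\ge r_0$ are the final sizes. By (1) and (2),
$$\frac{g(p_1,r_1)}{g(p_0,r_0)}\le1+\frac{\kappa(m_I)-\kappa(m_J)}{p_0r_0\,g(p_0,r_0)}\le1+\frac{m\zeta}{p_0\xi}\le1+4\xi^2.$$
Make the two sides parts. Each has size at most $p_0+m_I-m_J$. By convexity, its $\Psi$-value is at most $\Psi(p_0)+\zeta\le1-\xi$. ∎

### 4.4 Finding a Layered Tree

We use the following averaging claim, whose proof is at the end of the subsection.

**Claim 4.7.** *Let $\alpha$ and $\beta$ be positive weights on disjoint sets $P$ and $O$. Let $\rho:P\times O\to[1,\delta]$, and fix $\eta>0$. In polynomial time one can partition $P$ into classes, whose number depends only on $\delta$ and $\eta$, with the following property. If $\bar\rho(x,y)$ is the $\alpha$-weighted average of $\rho(\cdot,y)$ over the class of $x$, then every $f:P\cup O\to\mathbb R$ satisfies*
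$$\Big|\sum_{x,y}\alpha(x)\beta(y)(\rho-\bar\rho)(x,y)\,(f(x)-f(y))^2\Big|\le3\eta\sum_{x,y}\alpha(x)\beta(y)(f(x)-f(y))^2.$$

*Proof of Lemma 4.4.* **Labels and plans.** Give each vertex a label $(\ell_0,\dots,\ell_k)\in[q]^{k+1}$, where $\ell_i$ is the number of its part in the skeleton of round $i$. There are $L=q^{k+1}$ labels.

Inside $Q\in\mathcal Q_i$, each set split in Step 2 of round $i$ consists of the vertices with one prefix $(\ell_0,\dots,\ell_{i-1})$. A *plan* for $Q$ specifies, for each prefix that occurs, the shape of the skeleton and the sizes of its numbered parts. It must obey the size rules of Step 2. Each $Q$ has polynomially many plans.

A *solution* is a choice of plans together with a labelling whose counts agree with them. Solutions describe exactly the layered trees, up to the order of splits in Step 1. Suppose that two vertices share a member of $\mathcal Q_i$ but not of $\mathcal Q_{i+1}$. Their charge is determined by their labels and by the plans of the members of $\mathcal Q_0,\dots,\mathcal Q_i$ containing them. Pairs separated by $\mathcal Q_0$ have a fixed charge.

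**Bounding the weights.** After scaling, all positive charges lie in $[1,R]$ with $R=n^{O(1)}$. By trying all pairs, guess the largest weight $\omega$ of a positively charged pair in an optimal solution. Clamp both $u$ and $w$ to the range $[\varepsilon\omega/(Rn^2),\,4Rn^2\omega]$.

This preserves the generating tree and the inequalities $u\le w\le\delta u$. It raises the optimum by a factor of at most $1+\varepsilon$. A solution within a factor $2$ of the new optimum gives charge zero to every pair whose weight was lowered, so its true charge is at most its clamped charge. We may therefore assume that all weights lie in $[1,n^{O(1)}]$.

**A shallow decomposition.** For $Q\in\mathcal Q_i$, consider the portion of the generating tree with root $Q$ and leaves in $\mathcal Q_{i+1}$. We decompose it recursively into connected pieces with at most two boundary edges.

Let $F=\lceil\sqrt{\log n}\rceil$. In a piece with $z$ nodes, greedily mark at most $F$ nodes whose removal leaves components of at most $z/F$ nodes. Also mark the top node of the piece and its nodes incident to boundary edges. Then close the marked set under lowest common ancestors. The unmarked components and the marked leaves form $O(F)$ new pieces, each with at most two boundary edges.

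The vertices at the leaves of a piece form a *block of level $i$*, and we discard empty blocks. Joining the levels gives, for each member of $\mathcal Q_0$, a tree of blocks with degree $O(\sqrt{\log n})$ and depth $O(\log n/\log\log n)$.

Across any edge of the generating tree, $u(x,y)$ depends only on the vertex on the upper side. Hence the siblings of a block $P$ fall into at most two groups, and for the union $O$ of either group we have $u(x,y)=\alpha(x)\beta(y)$ on $P\times O$. We take $\alpha=u(\cdot,y_0)$ for a fixed $y_0\in O$.

**Averaging the perturbation.** Fix a block $U$ of level $i$. Its *cross pairs* are the pairs lying in different children. Start with $\rho=w/u$ on these pairs. For each child $P$ and each of its groups $O$ in turn, apply Claim 4.7 and replace $\rho$ by $\bar\rho$ on $P\times O$. Let $w'=u\rho$ be the final weights.

The matrix between two children is averaged once from each side. The second averaging preserves constancy on the classes of the first. Thus, for classes $X$ and $Y$ facing each other,
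$$w'(x,y)=M_{XY}\,\alpha_X(x)\,\alpha_Y(y)\qquad(x\in X,\ y\in Y).\tag{6}$$
Here $M_{XY}>0$, and $\alpha_X,\alpha_Y$ are the weights used in the two averagings.

Let $E=w-w'$ on the cross pairs, and let $\partial S$ be the set of cross pairs with exactly one end in $S$. Averaging preserves total weight, so $E$ sums to zero. Claim 4.7 with $f=\mathbf 1_S$ gives $|E(\partial S)|\le6\eta\,w(\partial S)$.

Now fix any solution. Stack the skeletons of rounds $0,\dots,i$ prescribed by the plans above $U$. This gives a tree on label prefixes with fewer than $L$ internal nodes. Each internal node $N$ has a charge $h_N$ and separates two sets $A_N,B_N\subseteq U$. A cross pair separated at no node is charged $c_{i+1}$. As $E$ sums to zero, the charges of the cross pairs under $w$ and $w'$ differ by
$$\sum_N(h_N-c_{i+1})\cdot\tfrac12\Big(E(\partial A_N)+E(\partial B_N)-E\big(\partial(A_N\cup B_N)\big)\Big).$$
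Every pair in these three cuts is separated at $N$ or at an ancestor of $N$. By (4) and (5), it is charged at least $\max\{h_N,c_{i+1}\}/2$. The difference is therefore at most $18L\eta$ times the charge of the cross pairs, in absolute value.

Take $\eta=\varepsilon/(18L)$ and average in every block. Then $w'$ preserves the charge of every solution within a factor $1\pm\varepsilon$.

**Dynamic programming.** Treat each member of $\mathcal Q_0$ separately. Merge the children of each block one at a time. This gives a binary tree of sets $W$, of height $D=O(\log^2n)$.

A partial solution on $W$ consists of labels on $W$, plans below $W$ that agree with these labels, and the at most $k+1$ plans at or above $W$. Its cost is the $w'$-charge of the pairs inside $W$.

Suppose that $W$ is a union of children of a block $U$. Call a class *live* if it is a class of a child of $U$, of $U$ itself, or of an ancestor of $U$. There are $O(\log n/\log\log n)$ live classes. For a live class $X$ and a label $\ell$, let $z(X,\ell)$ be the sum of $\alpha_X$ over the vertices of $X\cap W$ with label $\ell$. The *signature* of a partial solution records:

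- the plans at or above $W$;
- the exact number of vertices of $W$ with each label;
- every $z(X,\ell)$, rounded down to zero or to a power of $1+\gamma$, where $\gamma=\varepsilon/D$.

Each rounded entry has $O(\log^3n)$ possible values. The number of signatures is therefore $n^{O(1)}(\log n)^{O(\log n/\log\log n)}=n^{O(1)}$.

At a single vertex, keep every partial solution. At a merge, combine all pairs of stored solutions that agree on their shared plans. Whenever a member of some $\mathcal Q_i$ is complete, discard solutions whose counts disagree with its plan. Keep a cheapest solution of each signature.

The sums $z$ add under merging. By (6), the newly incurred charge is a bilinear form in these sums, with nonnegative coefficients determined by the plans. Fix an optimal solution for $w'$. By induction, the table of a set at height $j$ contains a partial solution with the following properties, relative to that optimum:

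- it has the same counts and the same plans at or above the set;
- each of its sums $z$ is at most $(1+\gamma)^j$ times as large;
- its cost is at most $(1+\gamma)^{2j}$ times as large.

At the root, the factor is at most $e^{2\varepsilon}$. ∎

*Proof of Claim 4.7.* Normalize $\alpha$ and $\beta$ to probability measures. View $\rho$ as an operator from $L^2(\beta)$ to $L^2(\alpha)$, with rows $\rho_x\in L^2(\beta)$.

We first find an orthogonal projection $\Pi$ with $\Pi\mathbf 1=\mathbf 1$ and $\|\rho(I-\Pi)\|\le\eta$. Start with the projection onto constants, and write $r_x=(I-\Pi)\rho_x$. The quantity $\sum_{x,x'}\alpha(x)\alpha(x')\langle r_x,r_{x'}\rangle^2$ is the sum of the fourth powers of the singular values of $\rho(I-\Pi)$. If it is at most $\eta^4$, we stop.

Otherwise, some $x$ has $\sum_{x'}\alpha(x')\langle r_x,r_{x'}\rangle^2>\eta^4$. Adding $r_x$ to the range of $\Pi$ lowers $\sum_{x'}\alpha(x')\|r_{x'}\|^2$ by at least $\eta^4/\delta^2$. This sum starts at no more than $\delta^2$, so the final rank is at most $1+\delta^4/\eta^4$.

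The vectors $\Pi\rho_x$ lie in a ball of radius $\delta$ in this dimension. Group them greedily into classes of diameter at most $\eta$, and let $\Delta=\rho-\bar\rho$. The rows of $\Delta\Pi$ have norm at most $\eta$. Subtracting class averages is an orthogonal projection of $L^2(\alpha)$, so $\|\Delta(I-\Pi)\|\le\eta$. Hence $\|\Delta\|\le2\eta$. Moreover, every row of $\Delta$ has mean at most $\eta$ in absolute value, and every column has mean zero.

Shift $f$ so that its $\beta$-mean is zero. The sum on the right-hand side of the claim is then $\|f\|_\alpha^2+\|f\|_\beta^2$. Expanding the square bounds the left-hand side by
$$\eta\|f\|_\alpha^2+4\eta\|f\|_\alpha\|f\|_\beta\le3\eta\big(\|f\|_\alpha^2+\|f\|_\beta^2\big).\qquad∎$$

## 5 Limits on Further Improvement

Two simple reductions put the results in context.

**Proposition 5.1.** *Consider Dasgupta's cost function.*

1. *For every fixed $\delta>1$, exact optimization on $\delta$-perturbed inputs is NP-hard, and there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*
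2. *An $\alpha(\delta)$-approximation with running time polynomial in the input size and $\delta$ gives a polynomial-time $2\alpha(n^3+1)$-approximation on arbitrary graphs.*

*Proof.* Adding $\lambda$ to every weight adds $\lambda(n^3-n)/3$ to the cost of every tree.

For (1), the problem is NP-hard on unweighted graphs (Høgemo, Paul and Telle, 2020). Adding $\lambda=\lceil1/(\delta-1)\rceil$ makes such a graph a $\delta$-perturbed clique. All costs remain integers of size $O(n^3)$, so a fully polynomial scheme would find an optimal tree.

For (2), scale the largest weight to $1$ and add $\lambda=n^{-3}$. The result is $(n^3+1)$-perturbed, and the optimum at most doubles. ∎

Thus a ratio of $o(\sqrt{\log\delta})$ in Corollary 3.4 would give $o(\sqrt{\log n})$ on all graphs. Under the Small Set Expansion hypothesis, the running time in Theorem 4.1 cannot be made polynomial jointly in $n$ and $\delta$. We do not know whether the exponent $3/2$ in Corollary 3.4 can be lowered.

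## References

- K. Ando and R. Tsukuba. Characterizing admissible objective functions for hierarchical clustering. arXiv:2604.23628, 2026.
- S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
- S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
- M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.
- C. Chekuri, S. Khanna and F. B. Shepherd. A note on multiflows and treewidth. *Algorithmica*, 2009.
- V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn and C. Mathieu. Hierarchical clustering: objective functions and algorithms. arXiv:1704.02147, 2017; *J. ACM*, 2019.
- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
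- U. Feige, M. Hajiaghayi and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 2008.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- S. Høgemo, C. Paul and J. A. Telle. Hierarchical clusterings of unweighted graphs. *MFCS*, 2020.
- M. Lampis. Parameterized approximation schemes using graph widths. *ICALP*, 2014.
- A. Roy and S. Pokutta. Hierarchical clustering via spreading metrics. *NIPS*, 2016.
- D. Vainstein, V. Chatziafratis, G. Citovsky, A. Rajagopalan, M. Mahdian and Y. Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. *AISTATS*, 2021.
- D. Wang and Y. Wang. An improved cost function for hierarchical cluster trees. arXiv:1812.02715, 2018.
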